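\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{_{\rm op}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eff}{\mathcal E}
\newcommand{\rG}{r_{\rm G}}
\newcommand{\rE}{r_{\rm E}}
\newcommand{\vX}{\bm X}
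\newcommand{\vx}{\bm x}
\newcommand{\vY}{\bm Y}
\newcommand{\vy}{\bm y}
\newcommand{\vZ}{\bm Z}
\newcommand{\vG}{\bm G}
\newcommand{\vW}{\bm W}
\newcommand{\vw}{\bm w}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\vh}{\bm h}
\newcommand{\ve}{\bm e}
\newcommand{\vmu}{\bm\mu}
\newcommand{\vtheta}{\bm\theta}
\newcommand{\vdelta}{\bm\delta}
\newcommand{\mA}{\mathbf A}
\newcommand{\mC}{\mathbf C}
\newcommand{\mI}{\mathbf I}
\newcommand{\mS}{\mathbf S}
\newcommand{\mV}{\mathbf V}
\newcommand{\mX}{\mathbf X}
\newcommand{\mSig}{\mathbf\Sigma}
\newcommand{\mOm}{\mathbf\Omega}
\newcommand{\mGam}{\mathbf\Gamma}

\title{Minimax Two-Sample Tests against Arbitrary Alternatives\\ under Elliptical Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two-sample location problem for elliptical populations with unknown and unequal scatter matrices and radial laws. Tests for this problem have been developed for one type of alternative at a time. We prove a single theorem that covers every type. For any set of alternatives, and any matrix bounding the pairwise-difference quantile scatter, the minimax separation radius is within a constant factor of the radius in the Gaussian model whose covariance is known and equal to that matrix. The constant depends only on the error probability and the quantile level. No moment condition is imposed, and the dimension may be arbitrarily large relative to the sample size $n$. The proof converts any Gaussian test into a robust one, by evaluating the Taylor coefficients of its power function at a complex-valued spatial-sign estimator. The resulting test holds its level in finite samples under central symmetry, whatever the dependence. The bounding matrix can be dispensed with when $n$ exceeds a multiple of the dimension $p$, and cannot when $p$ exceeds the total sample size. Without ellipticity, a covariance bound gives the same conclusion for $p$ up to order $n^2$, but not for $\log p\gg n$.
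\end{abstract}

\medskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62H15; secondary 62C20, 62G35.

\section{Introduction}

When two populations are compared on many variables, the choice of test depends on the kind of difference one expects. Quadratic statistics are designed for dense shifts \citep{bai1996,chenqin2010}, and maximum or thresholding statistics for sparse ones \citep{cai2014,chen2019}. \citet{xu2016} and \citet{he2021} combined power sums of several orders to cover the cases in between. Each of these procedures has its own theory, with its own conditions on the moments, the dependence and the growth of the dimension.

A parallel literature replaces means by spatial signs in order to accommodate heavy tails. \citet{wang2015} and \citet{feng2016} treated dense alternatives in one and two samples. Recent work includes regularized Hotelling statistics \citep{fengzhou2026} and power sums of spatial medians \citep{hoa2026}. \citet{fengwang2026} allowed unrestricted correlation. They measured scale by pairwise-difference quantiles (PDQ), which exist for every radial law, and calibrated a diagonal-deleted quadratic statistic with Rademacher multipliers. Their theory concerns the null distribution. It assumes inverse moments of the radius and, in their benchmark models, a dimension of smaller order than $n^2$. They close by asking for robust procedures that are powerful against a wider range of signals.

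Much more is known when the noise is Gaussian and its covariance is given. Detection boundaries are available for smooth and sparse signals \citep{ingster2003,baraud2002,collier2017}, combinatorial structures \citep{addario2010}, submatrices \citep{butucea2013} and convex cones \citep{wei2019}. Arbitrary sets of alternatives were studied by \citet{abdalla2026}, and their critical radius is characterized up to constants in \citet{blocks2027}. The extensions to unknown noise that we are aware of concern particular geometries, such as the quadratically convex constraints of \citet{lineykov2026}. For arbitrary norms, \citet{lugosi2019} solved a corresponding heavy-tailed estimation problem. However, testing is often possible far below the estimation error, so their result does not yield detection boundaries.

This leaves a basic question. Is there any class of alternatives for which heavy tails and unknown dependence make detection substantially harder than in the Gaussian model? One cannot answer it by inserting a robust estimator into a Gaussian test. The chi-square test, for example, needs the noise level to relative accuracy $p^{-1/2}$, and likelihood ratio tests for structured alternatives depend on the whole covariance matrix. An upper bound on the covariance does not obviously help, because the amount of noise that would have to be added to reach the bound is unknown.

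This paper shows that under elliptical symmetry the answer is no. Let $\Theta$ be any set of shifts and let $\mV$ be any matrix that dominates the PDQ scatter of the two-sample problem. Then the minimax separation radius for $\Theta$ is, up to a constant, the radius in the model $N(\vdelta,\mV)$. This holds in every dimension $p\ge3$ and for all radial laws, as soon as the sample sizes exceed a constant. All the Gaussian boundaries cited above therefore carry over to the elliptical Behrens--Fisher problem. We also show that $\mV$ can be learned when $n\gtrsim p$ and not when $p>n_1+n_2$, give an explicit scale-invariant test that adapts to sparsity, and examine how far ellipticity can be replaced by a covariance bound.

The main device is to make the noise circular. We add an imaginary spatial-sign term to a weighted mean, so that its error is, to a dimension-free approximation, a complex Gaussian vector whose law is invariant under multiplication by $e^{\ii\varphi}$. Such noise does not bias holomorphic polynomials, whatever its covariance, and subharmonicity prevents it from hiding a signal. Adding imaginary noise to remove bias is an idea from measurement error models \citep{stefanski1989,stefanski2005}, and the polynomial calculus is that of \citet{bargmann1961}. The calibration uses sign changes of block estimators \citep{canay2017}, restricted to a subgroup \citep{hartigan1969,koning2024}. The contributions here are the circular approximation for elliptical data, a Lipschitz statistic that turns any Gaussian test into a test for circular noise, and the minimax theorems that follow.

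Section~\ref{sec:method} constructs the test and states the main theorem. Section~\ref{sec:adapt} treats adaptation and non-elliptical populations, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:proofs} proves the positive results, and Appendix~\ref{app:neg} proves the two impossibility results.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm of a real or complex vector or tensor, $\norm{\cdot}_d$ for the $\ell_d$ norm, $\norm{\cdot}\op$ for the operator norm, and $\preceq$ for the Loewner order. The spatial sign is $U(\vx)=\vx/\norm{\vx}$, the coordinate vectors are $\ve_j$, and $\ii=\sqrt{-1}$. For a symmetric tensor $\mA$ of order $d$, $\mA[\vw_1,\ldots,\vw_j]$ is its contraction with $j\le d$ vectors, without complex conjugation, and $\mA[\vw^j]=\mA[\vw,\ldots,\vw]$. The symbols $\vG,\vG'$ denote independent $N(\bm0,\mI_p)$ vectors. The constants $c,C$ are universal, and $C_\beta$, $C_{\alpha,\beta}$ depend only on their subscripts. Their values may change from line to line.

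\section{Method}\label{sec:method}

Let $\{\vX_{ki}\}_{i=1}^{n_k}$, $k=1,2$, be independent i.i.d.\ samples in $\R^p$ with centers $\vtheta_1$ and $\vtheta_2$. Put $\vdelta=\vtheta_1-\vtheta_2$, $N=n_1+n_2$ and $n_0=\min(n_1,n_2)$. We test
\[
H_0:\ \vdelta=\bm0\qquad\text{versus}\qquad H_1:\ \vdelta\ne\bm0
\]
at a level $\beta\in(0,1/4]$. The first assumption below is used for the level and the second for the power.

\begin{assumption}\label{ass:sym}
For $k=1,2$, the law of $\vX_{k1}-\vtheta_k$ has no atoms and is invariant under $\vx\mapsto-\vx$.
\end{assumption}

\begin{assumption}\label{ass:ell}
We have $p\ge3$ and $\vX_{ki}=\vtheta_k+\xi_{ki}\mS_k^{1/2}\vu_{ki}$, where $\mS_k$ is positive definite, $\vu_{ki}$ is uniform on the unit sphere, and $\xi_{ki}>0$ is independent of $\vu_{ki}$.
\end{assumption}

Following \citet{fengwang2026}, we fix the scale of $\mS_k$ through pairwise differences. For $\alpha\in(0,1/2]$, let $q_{k,\alpha}$ be the $\alpha$-quantile of $|\ve_1\T(\xi_{k1}\vu_{k1}-\xi_{k2}\vu_{k2})|$, and set
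\[
\mSig_{k,\alpha}=q_{k,\alpha}^2\mS_k,\qquad
\mOm_\alpha=\frac{\mSig_{1,\alpha}}{n_1}+\frac{\mSig_{2,\alpha}}{n_2}.
\]
Thus $(\vv\T\mSig_{k,\alpha}\vv)^{1/2}$ is the $\alpha$-quantile of $|\vv\T(\vX_{k1}-\vX_{k2})|$ for every $\vv$. For a normal population, $\mSig_{k,1/2}$ is about $0.91$ times the covariance. The matrix $\mOm_\alpha$ therefore plays the role of the covariance of the difference of the sample means.

Throughout, $\Theta$ is an arbitrary nonempty subset of $\R^p$ whose closure does not contain $\bm0$, and $\mV$ is a positive definite working matrix. A Gaussian test is a measurable map $\psi:\R^p\to[0,1]$, with power function $\pi_\psi(\vmu)=\E\psi(\vmu+\vG)$. Our benchmark is
\begin{equation}\label{eq:rG}
\rG(\Theta,\mV)=\inf\Bigl\{t>0:\ \text{for some }\psi,\ \
\inf_{\vdelta\in t\Theta}\pi_\psi(\mV^{-1/2}\vdelta)-\pi_\psi(\bm0)\ge\tfrac12\Bigr\}.
\end{equation}
This is the critical multiple of $\Theta$ for detection from one observation $N(\vdelta,\mV)$ with total error $1/2$. If $\Theta$ is the part of a cone outside the open unit ball of a norm, it is the usual minimax separation radius. We have $0<\rG<\infty$ and $\rG(\Theta,a^2\mV)=a\,\rG(\Theta,\mV)$ for $a>0$. Also $\rG$ is nondecreasing in $\mV$, since independent noise can be added to the observation.

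The first ingredient of the test is a complex-valued location estimator. Split $6m$ observations from one population into $m$ groups $(\vx_{g1},\ldots,\vx_{g6})$, and define
\[
\bar\vx_g=\frac14\sum_{j=1}^4\vx_{gj},\qquad
w_g=\Bigl(\frac1{12}\sum_{j=1}^4\norm{\vx_{gj}-\bar\vx_g}^2\Bigr)^{-1/2},
\]
\begin{equation}\label{eq:What}
\widehat\vW=\frac{\sum_{g=1}^m\{w_g\bar\vx_g+\ii\,U(\vx_{g5}-\vx_{g6})\}}{\sum_{g=1}^mw_g}\in\mathbb C^p .
\end{equation}
The real part is a weighted mean. The imaginary part carries no information on location, and serves to reproduce the noise of the real part.

\begin{theorem}\label{thm:circ}
Let $\widehat\vW$ be computed from a population that satisfies Assumption~\ref{ass:ell}, with center $\vtheta$ and $\alpha$-PDQ scatter $\mSig$. On an extension of the probability space,
\[
\widehat\vW-\vtheta=a\,\{\mSig^{1/2}(\vG+\ii\vG')+\vh\},
\]
where $a>0$ is a function of the radial variables, $(\vG,\vG')$ is independent of the radial variables, and
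\[
\Prb\bigl(a>8\alpha^{-3}m^{-1/2}\bigr)\le e^{-\alpha^2m/32},
\qquad
\E\norm{\vh}^{1/2}\le C\norm{\mSig}\op^{1/4}.
\]
\end{theorem}

The Gaussian term has length of order $(\tr\mSig)^{1/2}$. The remainder, in contrast, is only as large as a single one-dimensional projection of that term. This is why no condition on $p$ will be needed.

The second ingredient is a statistic on $\mathbb C^p$. Let $\mA_d$, $d\ge1$, be real symmetric tensors of order $d$ with $\norm{\mA_d}\le1$. Define
\begin{equation}\label{eq:T}
T(\vw)=\sup_{d\ge1}\max_{1\le j\le d}
\left\{\frac{\norm{\mA_d[\vw^j]}}{2^d\sqrt{j!}}\right\}^{1/j},
\qquad
\eff(\vmu)=\sup_{d\ge1}\left|\frac{\mA_d[\vmu^d]}{\sqrt{d!}}\right|^{1/d}.
\end{equation}
Both functions are positively homogeneous of degree one. We call $\eff(\vmu)$ the efficacy at $\vmu\in\R^p$. The terms with $j=d$ in $T$ detect the signal, and the terms with $j<d$ make $T$ Lipschitz.

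\begin{proposition}\label{prop:T}
We have $|T(\vw)-T(\vw')|\le\norm{\vw-\vw'}$ for all $\vw,\vw'\in\mathbb C^p$. If $\vW=\mGam^{1/2}(\vG+\ii\vG')$ with $\mathbf0\preceq\mGam\preceq\kappa^2\mI_p$, then for all $t\ge2$ and $\vmu\in\R^p$,
\[
\Prb\{T(\vW)>t\kappa\}\le\frac2{t^2},\qquad
\Prb\{T(\vmu+\vW)<\tfrac12\eff(\vmu)-t\kappa\}\le\frac1{t^2}.
\]
\end{proposition}

Every Gaussian test supplies suitable tensors.

\begin{proposition}\label{prop:hermite}
For a Gaussian test $\psi$, let $\mA_d=2(d!)^{-1/2}\nabla^d\pi_\psi(\bm0)$. Then $\norm{\mA_d}\le1$. If $\pi_\psi(\vmu)-\pi_\psi(\bm0)\ge1/2$, then
\begin{equation}\label{eq:deg}
|\mA_d[\vmu^d]|\ge2^{-d}\sqrt{d!}\quad\text{for some }d\le4e\norm{\vmu}^2.
\end{equation}
In particular, $\eff(\vmu)\ge1/2$.
\end{proposition}

The last ingredient is the calibration. Let $B$ be the smallest power of two with $B\ge1/\beta$. Let $\bm\eta^{(0)},\ldots,\bm\eta^{(B-1)}\in\{-1,1\}^B$ be the rows of the Sylvester--Hadamard matrix. They form a group under coordinatewise multiplication, with identity $\bm\eta^{(0)}=(1,\ldots,1)$, and every other row sums to zero. Algorithm~\ref{alg} gives the complete procedure.

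\begin{algorithm}[htbp]
\caption{Complex spatial-sign test with working matrix $\mV$ and tensors $(\mA_d)$}\label{alg}
\begin{algorithmic}[1]
\STATE Replace each $\vX_{ki}$ by $\mV^{-1/2}\vX_{ki}$.
\STATE Form $B$ disjoint blocks of size $6m_k$ in sample $k$, where $m_k=\lfloor n_k/(6B)\rfloor$.
\STATE Compute $\widehat\vW_{kb}$ from block $b$ of sample $k$ by \eqref{eq:What}.
\STATE For $l=0,\ldots,B-1$, compute
\[
T_l=T\Bigl\{\frac1B\sum_{b=1}^B\eta^{(l)}_b(\widehat\vW_{1b}-\widehat\vW_{2b})\Bigr\}.
\]
\STATE Reject $H_0$ if $T_0>\max_{l\ge1}T_l$.
\end{algorithmic}
\end{algorithm}

We can now state the main result. Put
\[
\sigma^2=\norm{\mV^{-1/2}\mOm_\alpha\mV^{-1/2}}\op .
\]
This quantity is unknown, and the algorithm does not use it.

\begin{theorem}\label{thm:main}
Suppose $n_0\ge C_{\alpha,\beta}$. For every $p$, $\mV$ and $(\mA_d)$, Algorithm~\ref{alg} has the following properties.
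\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:sym} and $H_0$, it rejects with probability at most $\beta$.
\item[(ii)] Under Assumption~\ref{ass:ell}, it rejects with probability at least $1-\beta$ whenever $\eff(\mV^{-1/2}\vdelta)\ge C_{\alpha,\beta}\,\sigma$.
\end{enumerate}
Moreover, for every $\Theta$ there are tensors, depending only on $\Theta$ and $\mV$, for which the following holds.
\begin{enumerate}
\item[(iii)] Under Assumption~\ref{ass:ell}, the power is at least $1-\beta$ at every $\vdelta\in t\Theta$ with
\[
t\ge C_{\alpha,\beta}\,\sigma\,\rG(\Theta,\mV).
\]
\end{enumerate}
\end{theorem}

Let $\rE(\Theta,\mV)$ be the infimum of the $t>0$ for which some test has size at most $\beta$ and power at least $1-\beta$ on $t\Theta$, uniformly over all pairs of populations that satisfy Assumption~\ref{ass:ell} and $\mOm_\alpha\preceq\mV$.

\begin{corollary}\label{cor:minimax}
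If $n_0\ge C_{\alpha,\beta}$, then for all $p\ge3$, all $\mV$ and all $\Theta$,
\[
\rG(\Theta,\mV)\le\rE(\Theta,\mV)\le C_{\alpha,\beta}\,\rG(\Theta,\mV).
\]
\end{corollary}

A poor working matrix affects only the power. If $\mV^{-1/2}\mOm_\alpha\mV^{-1/2}$ has condition number $K$, then $\sigma^2\mV\preceq K\mOm_\alpha$, so that
\[
\sigma\,\rG(\Theta,\mV)\le K^{1/2}\,\rG(\Theta,\mOm_\alpha).
\]
Knowing the dependence up to a bounded factor is thus as good as knowing it exactly. Consider the two designs simulated by \citet{fengwang2026}. For AR(1) correlation with parameter bounded away from $\pm1$, take $\mV=\mI_p$. For compound symmetry with parameter bounded away from $0$ and $1$, take $\mV=\mI_p+\bm1\bm1\T$. In both cases the test attains the order of the known-covariance Gaussian radius for every $\Theta$, every radial law and every $p$.

\section{Adaptation and extensions}\label{sec:adapt}

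\subsection{An explicit scale-invariant test}

Let $d_*=2\lceil\log p\rceil$. Take $\mA_d=p^{-1/2}\sum_j\ve_j^{\otimes d}$ for $d\le d_*$, and $\mA_d=\mathbf0$ otherwise. Then \eqref{eq:T} becomes
\begin{equation}\label{eq:power}
T(\vw)=\max\left[\max_{d\le d_*}\frac12\left|\frac{\sum_jw_j^d}{\sqrt{p\,d!}}\right|^{1/d},\
\max_{d<d_*}\left\{\frac{\sum_j|w_j|^{2d}}{4^{d+1}p\,d!}\right\}^{1/(2d)}\right],
\end{equation}
which takes $O(p\log p)$ operations.

To choose $\mV$, set aside $\lfloor n_k/4\rfloor$ disjoint pairs from sample $k$ as a pilot. Let $\hat q_{kj}$ be the empirical $1/4$-quantile of the absolute differences of these pairs in coordinate $j$. Run Algorithm~\ref{alg} on the remaining observations, with the statistic \eqref{eq:power} and
\[
\widehat\mV=\diag(\hat q_{1j}^2/n_1+\hat q_{2j}^2/n_2:\ j\le p).
\]
Here and below, a pilot matrix that is singular or undefined is replaced by $\mI_p$. Under Assumption~\ref{ass:ell}, this test is almost surely invariant under common shifts and under positive rescaling of the coordinates. Let $\vmu=\diag(\mOm_{1/2})^{-1/2}\vdelta$ be the standardized shift. Let $\lambda$ be the larger of the operator norms of the correlation matrices of $\mS_1$ and $\mS_2$.

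\begin{theorem}\label{thm:sparse}
Suppose $n_0\ge C_\beta\log p$. The test above has level $\beta$ under Assumption~\ref{ass:sym}. Under Assumption~\ref{ass:ell}, its power is at least $1-2\beta$ whenever
\[
\norm{\vmu}_d\ge C_\beta(\lambda d)^{1/2}p^{1/(2d)}\quad\text{for some even }d\le d_*.
\]
In particular, if $\vdelta$ has $s$ nonzero coordinates, it suffices that
\[
\norm{\vmu}^2\ge C_\beta\lambda\times
\begin{cases}
s\log(ep/s^2),& s<\sqrt p,\\
\sqrt p,& s\ge\sqrt p.
\end{cases}
\]
\end{theorem}

For bounded $\lambda$, this is the minimax rate for independent Gaussian coordinates with known variances and known $s$ \citep{baraud2002,collier2017}. One test attains it for all $s$ at once, with no moment condition and no sparsity or mixing condition on the correlations.

\subsection{Adaptation to an arbitrary scatter matrix}

The next result identifies, up to a constant, the sample size at which no working matrix is needed.

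\begin{theorem}\label{thm:oracle}
\begin{enumerate}
\item[(i)] Suppose $n_0\ge C_\beta p$. For every $\Theta$ there is a test of level $\beta$ under Assumption~\ref{ass:sym} with the following property. For every pair of populations that satisfies Assumption~\ref{ass:ell}, its power is at least $1-2\beta$ at all $\vdelta\in t\Theta$ with $t\ge C_\beta\,\rG(\Theta,\mOm_{1/2})$.
\item[(ii)] Suppose $p>N$ and $\Theta=\{\ve_1\}$. Whatever finite constant replaces $C_\beta$, no test has the level and power in (i). This remains true if the populations are known to be normal with a common covariance.
\end{enumerate}
\end{theorem}

\subsection{Populations that are not elliptical}

Suppose now only that the populations have means $\vtheta_k$ and covariance matrices $\mC_k$ satisfying
\begin{equation}\label{eq:cov}
\mC_1/n_1+\mC_2/n_2\preceq\mV.
\end{equation}
No symmetry is assumed.

\begin{theorem}\label{thm:cov}
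\begin{enumerate}
\item[(i)] Suppose $p\le n_0^2/C_\beta$. For every $\Theta$ and $\mV$ there is a test which, uniformly under \eqref{eq:cov}, has size at most $\beta$ and power at least $1-\beta$ at all $\vdelta\in t\Theta$ with $t\ge C_\beta\,\rG(\Theta,\mV)$.
\item[(ii)] Suppose $(\log p)/n_1\to\infty$, and let $\Theta=\{\ve_1,\ldots,\ve_p\}$ and $\mV=\mI_p/n_1$. For every fixed $K$ there is a $t\ge K\rG(\Theta,\mV)$ such that the minimax total error for testing $H_0$ against $t\Theta$ under \eqref{eq:cov} tends to one.
\end{enumerate}
\end{theorem}

Thus, in the range $p\lesssim n_0^2$, normal noise is least favorable up to a constant, for every set of alternatives, among all laws with the same covariance bound. The absence of any restriction on $p$ in Theorem~\ref{thm:main} does rely on ellipticity.

\section{Conclusion}\label{sec:conc}

Under elliptical symmetry, heavy tails and unknown dependence within a given bound change no detection boundary by more than a constant factor. To obtain a rate-optimal robust two-sample test for a new class of signals, it is enough to solve the Gaussian problem with known covariance and to apply Algorithm~\ref{alg}.

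Three questions remain. First, our constants have not been optimized, and we make no claim about Pitman efficiency or about performance in small samples. Second, for general $\Theta$ the statistic \eqref{eq:T} need not be efficiently computable, and it would be useful to know when a fast Gaussian test has a fast robust version. Third, Theorem~\ref{thm:cov} leaves open the dimensions between order $n^2$ and exponential order in $n$.

\appendix

\section{Proofs of the main results}\label{app:proofs}

\subsection{Auxiliary lemmas}

We use two standard facts about an $L$-Lipschitz function $F$ of a standard Gaussian vector: $\Var F\le L^2$ and $\norm{F-\E F}_{L^{10}}\le CL$ \citep[Chapters 3 and 5]{blm2013}. If $F\ge0$, then $0\le(\E F^2)^{1/2}-\E F\le(\Var F)^{1/2}$, and hence
\begin{equation}\label{eq:conc}
\norm{F-(\E F^2)^{1/2}}_{L^{10}}\le CL.
\end{equation}

In this subsection and the next we consider one population with $\alpha$-PDQ scatter $\mSig$. We write its observations as $\vtheta+s\sqrt p\,\mSig^{1/2}\vu$, where $s>0$ is a rescaled radial variable, and put
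\[
\tau=(\tr\mSig)^{1/2},\qquad\omega=\norm{\mSig}\op^{1/2}\le\tau .
\]
The density of $\ve_1\T\vu$ is proportional to $(1-x^2)^{(p-3)/2}$ on $(-1,1)$. Since $p\ge3$, it is symmetric and nonincreasing in $|x|$. Its maximum is
\[
\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma\{(p-1)/2\}}\le\Bigl(\frac p{2\pi}\Bigr)^{1/2}.
\]

\begin{lemma}\label{lem:radius}
If $s_1,\ldots,s_4$ are independent copies of $s$, then $\Prb\{(\sum_js_j^2)^{1/2}\le4/\alpha\}\ge\alpha^2/4$.
\end{lemma}

\begin{proof}
By the definition of $\mSig$, the event $\{\sqrt p\,|\ve_1\T(s_1\vu_1-s_2\vu_2)|\le1\}$ has probability $\alpha$. The density of $\sqrt p\,\ve_1\T\vu$ is at most $1/2$. So, given $s_1$ and $s_2$, the event has probability at most $1/\max(s_1,s_2)$. Hence
\[
\alpha\le\Prb\{\max(s_1,s_2)\le2/\alpha\}+\alpha/2 .
\]
It follows that $\Prb(\max_{j\le4}s_j\le2/\alpha)\ge(\alpha/2)^2$.
\end{proof}

\begin{lemma}\label{lem:group}
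Fix positive numbers $s_1,\ldots,s_4$ with $\sum_js_j^2=1$. Let $\vZ_j=s_j\sqrt p\,\mSig^{1/2}\vu_j$ with independent uniform $\vu_j$, let $\bar\vZ$ be their mean, and set
\[
\rho=\Bigl(\frac43\sum_{j=1}^4\norm{\vZ_j-\bar\vZ}^2\Bigr)^{1/2},\qquad
\vy=\frac1\rho\sum_{j=1}^4\vZ_j,\qquad
\vG=\sum_{j=1}^4s_j\chi_j\vu_j,
\]
where the $\chi_j$ are chi variables with $p$ degrees of freedom, independent of each other and of the $\vu_j$. Then $\vG\sim N(\bm0,\mI_p)$, and
\begin{enumerate}
\item[(a)] $\norm{\rho-\tau}_{L^{10}}\le C\omega$;
\item[(b)] $\Prb(\norm{\vy}>t)\le(10/t)^3$ for all $t>0$;
\item[(c)] $\E\norm{\tau\vy-\mSig^{1/2}\vG}^2\le C\omega^2$;
\item[(d)] $\E\rho^{-2}\le24/\tau^2$ if $\tau\ge2\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $\vG_j=\chi_j\vu_j$ are independent standard Gaussian vectors, so $\vG\sim N(\bm0,\mI_p)$. Put $\widetilde\vZ_j=s_j\mSig^{1/2}\vG_j$. By \eqref{eq:conc},
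\begin{equation}\label{eq:couple}
\norm{\vZ_j-\widetilde\vZ_j}\le\omega|\chi_j-\sqrt p|,\qquad\norm{\chi_j-\sqrt p}_{L^{10}}\le C.
\end{equation}

(a) As a function of $(\vZ_1,\ldots,\vZ_4)$, $\rho$ is a seminorm bounded by $(4/3)^{1/2}$ times the Euclidean norm. Let $\tilde\rho$ be its value at $(\widetilde\vZ_1,\ldots,\widetilde\vZ_4)$. Then $\tilde\rho$ is a $2\omega$-Lipschitz function of $(\vG_1,\ldots,\vG_4)$, and
\[
\E\tilde\rho^2=\tfrac43(\tau^2-\tau^2/4)=\tau^2.
\]
Apply \eqref{eq:conc} to $\tilde\rho$, and \eqref{eq:couple} to $\rho-\tilde\rho$.

(b) We may assume $t>10$. The definition of $\rho$ gives
\[
\norm{\vZ_1-\bar\vZ}\le\rho,\qquad\norm{\vZ_j-\vZ_1}\le(3/2)^{1/2}\rho\le5\rho/4.
\]
If $\norm{\vy}>t$, then $\norm{\vZ_1}\ge(t/4-1)\rho\ge t\rho/8$. Hence, with $\varepsilon=10/t<1$,
\[
U(\vZ_1)\T\vZ_j\in\bigl[(1-\varepsilon)\norm{\vZ_1},\,(1+\varepsilon)\norm{\vZ_1}\bigr],\qquad j=2,3,4.
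\]
Given $\vZ_1$, these three projections are independent. Each has a symmetric density that is nonincreasing on $(0,\infty)$. Each therefore falls in the interval with probability at most $\frac12\cdot2\varepsilon/(1+\varepsilon)\le\varepsilon$.

(c) We have
\[
\tau\vy-\mSig^{1/2}\vG=(\tau-\rho)\vy+\sum_j(\vZ_j-\widetilde\vZ_j).
\]
By (b), $\E\norm{\vy}^{5/2}\le C$. H\"older's inequality with $1/2=2/5+1/10$, part (a) and \eqref{eq:couple} give the bound.

(d) Here $p\ge\tau^2/\omega^2\ge4$. We may assume $s_1\ge1/2$. Write $s_1\vu_1-s_2\vu_2=b\,\vu$, where $\vu$ is uniform and independent of the length $b$. Then
\[
b^2\ge\tfrac14\{1-(\vu_1\T\vu_2)^2\},
\]
and the term in braces has the ${\rm Beta}\{(p-1)/2,1/2\}$ distribution. Thus $\E b^{-2}\le4(p-2)/(p-3)\le8$.

Let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $\mSig$. By concavity, $\log(1+2t\lambda_j)\ge(\lambda_j/\omega^2)\log(1+2t\omega^2)$. Therefore
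\begin{align*}
\E(p\,\vu\T\mSig\vu)^{-1}
&=\frac{p-2}p\,\E(\vG\T\mSig\vG)^{-1}
\le\int_0^\infty\prod_j(1+2t\lambda_j)^{-1/2}\,dt\\
&\le\int_0^\infty(1+2t\omega^2)^{-\tau^2/(2\omega^2)}\,dt
=\frac1{\tau^2-2\omega^2}\le\frac2{\tau^2}.
\end{align*}
Since $\rho^2\ge\frac23\norm{\vZ_1-\vZ_2}^2=\frac23b^2p\,\vu\T\mSig\vu$, the claim follows.
\end{proof}

\subsection{The circular approximation}

\begin{proof}[Proof of Theorem \ref{thm:circ}]
Condition on all the radii $s_{gj}$, and put $\varsigma_g=(\sum_{j\le4}s_{gj}^2)^{1/2}$. Apply Lemma~\ref{lem:group} in group $g$ to the normalized radii $s_{gj}/\varsigma_g$, and call the resulting variables $\rho_g,\vy_g,\vG_g$. Then
\[
w_g=\frac4{\varsigma_g\rho_g},\qquad w_g(\bar\vx_g-\vtheta)=\vy_g .
\]
The direction of $s_{g5}\vu_{g5}-s_{g6}\vu_{g6}$ is uniform. Multiplying it by an independent chi variable gives $\vG_g'\sim N(\bm0,\mI_p)$ with $U(\vx_{g5}-\vx_{g6})=U(\mSig^{1/2}\vG_g')$. By \eqref{eq:conc},
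\[
\E\norm{\tau U(\mSig^{1/2}\vG_g')-\mSig^{1/2}\vG_g'}^2
=\E\bigl(\tau-\norm{\mSig^{1/2}\vG_g'}\bigr)^2\le C\omega^2 .
\]

Define
\begin{gather*}
\bm M=\frac\tau{\sqrt m}\sum_g\{\vy_g+\ii\,U(\vx_{g5}-\vx_{g6})\},\qquad
\vG+\ii\vG'=\frac1{\sqrt m}\sum_g(\vG_g+\ii\vG_g'),\\
\bm r=\bm M-\mSig^{1/2}(\vG+\ii\vG').
\end{gather*}
Given the radii, $\vG$ and $\vG'$ are independent standard Gaussian vectors. They are therefore independent of the radii. The $m$ summands of $\bm r$ are independent. Each is centered, because it changes sign when the directions in its group are reversed. Lemma~\ref{lem:group}(c) and the bound above give
\begin{equation}\label{eq:num}
\E\norm{\bm r}^2\le C\omega^2,\qquad\E\norm{\bm M}^2\le C\tau^2 .
\end{equation}

For the denominator of \eqref{eq:What}, put
\[
\Lambda=\sum_g\varsigma_g^{-1},\qquad\nu_g=\frac1{\varsigma_g\Lambda},\qquad
H=\Bigl(\sum_g\nu_g\frac\tau{\rho_g}\Bigr)^{-1},\qquad a=\frac{\sqrt m}{4\Lambda}.
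\]
The weights $\nu_g$ sum to one, and $\sum_gw_g=4\Lambda/(\tau H)$. Hence $\widehat\vW-\vtheta=aH\bm M$. The asserted representation holds with
\[
\vh=\bm r+(H-1)\bm M.
\]

We claim that $\E|H-1|\le C\omega/\tau$. A harmonic mean is at most the corresponding arithmetic mean, so Lemma~\ref{lem:group}(a) gives
\[
\E(H-1)_+\le\sum_g\nu_g\E|\rho_g/\tau-1|\le C\omega/\tau .
\]
If $\tau<2\omega$, then $(1-H)_+\le1\le2\omega/\tau$. If $\tau\ge2\omega$, we use $1-H\le H^{-1}-1$ and parts (a) and (d) of the lemma:
\[
\E(1-H)_+\le\sum_g\nu_g\E\frac{|\tau-\rho_g|}{\rho_g}
\le\sum_g\nu_g\norm{\tau-\rho_g}_{L^2}\norm{\rho_g^{-1}}_{L^2}\le C\omega/\tau .
\]
This proves the claim. By \eqref{eq:num} and the Cauchy--Schwarz inequality,
\[
\E\norm{\vh}^{1/2}\le(\E\norm{\bm r})^{1/2}+(\E|H-1|\ \E\norm{\bm M})^{1/2}\le C\omega^{1/2},
\]
uniformly in the radii.

Finally, Lemma~\ref{lem:radius} and the Chernoff bound show that, except with probability $e^{-\alpha^2m/32}$, at least $\alpha^2m/8$ groups have $\varsigma_g\le4/\alpha$. On that event $\Lambda\ge\alpha^3m/32$, and so $a\le8\alpha^{-3}m^{-1/2}$.
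\end{proof}

\subsection{The statistic}

For a multi-index $\gamma=(\gamma_1,\ldots,\gamma_p)$, write $|\gamma|=\sum_j\gamma_j$ and $\gamma!=\prod_j\gamma_j!$. A symmetric tensor $\mathbf B$ of order $d$ has $d!/\gamma!$ equal entries $B_\gamma$ for each $\gamma$ with $|\gamma|=d$.

\begin{proof}[Proof of Proposition \ref{prop:T}]
Since $\norm{\mA_d[\vw^j]}\le\norm{\vw}^j$, we have $T(\vw)\le\norm{\vw}<\infty$. By definition,
\[
\norm{\mA_d[\vw^l]}\le2^d\sqrt{l!}\,T(\vw)^l,\qquad0\le l\le d.
\]
The binomial expansion then gives, for $1\le j\le d$,
\[
\norm{\mA_d[(\vw+\vh)^j]}
\le\sum_{l=0}^j\binom jl\norm{\mA_d[\vw^l]}\,\norm{\vh}^{j-l}
\le2^d\sqrt{j!}\,\{T(\vw)+\norm{\vh}\}^j .
\]
Thus $T(\vw+\vh)\le T(\vw)+\norm{\vh}$, which is the Lipschitz property.

Let $\bm\zeta=(\vG+\ii\vG')/\sqrt2$. The monomials $\bm\zeta^\gamma$ are orthogonal, with $\E|\bm\zeta^\gamma|^2=\gamma!$. For a symmetric tensor $\mathbf B$ of order $j$, it follows that
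\[
\E|\mathbf B[\bm\zeta^j]|^2=\sum_{|\gamma|=j}(j!/\gamma!)^2B_\gamma^2\,\gamma!=j!\,\norm{\mathbf B}^2 .
\]
Replacing $\bm\zeta$ by $\vW=\sqrt2\,\mGam^{1/2}\bm\zeta$ amounts to applying $(\sqrt2\,\mGam^{1/2})^{\otimes j}$ to $\mathbf B$. This multiplies $\norm{\mathbf B}$ by at most $(\sqrt2\kappa)^j$. Summing over the slices of $\mA_d$ obtained by fixing $d-j$ indices, we find
\[
\E\norm{\mA_d[\vW^j]}^2\le j!\,(2\kappa^2)^j.
\]
By Markov's inequality and a union bound, for $t\ge2$,
\[
\Prb\{T(\vW)>t\kappa\}\le\sum_{d\ge1}4^{-d}\sum_{j\ge1}(2/t^2)^j\le2/t^2 .
\]

For fixed $\vw$, the map $z\mapsto\mA_d[(\vmu+z\vw)^d]$ is a polynomial on $\mathbb C$. Its modulus raised to the power $1/d$ is subharmonic. The mean of this function over the unit circle is therefore at least its value at $z=0$. Since $e^{\ii\varphi}\vW$ has the same law as $\vW$ for every real $\varphi$,
\[
\E T(\vmu+\vW)\ge\frac12\,\E\left|\frac{\mA_d[(\vmu+\vW)^d]}{\sqrt{d!}}\right|^{1/d}
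\ge\frac12\left|\frac{\mA_d[\vmu^d]}{\sqrt{d!}}\right|^{1/d}.
\]
Taking the supremum over $d$ gives $\E T(\vmu+\vW)\ge\eff(\vmu)/2$. The variable $T(\vmu+\vW)$ is a $\kappa$-Lipschitz function of $(\vG,\vG')$, so its variance is at most $\kappa^2$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hermite}]
Let $H_\gamma$ be the orthonormal Hermite polynomials, and put $c_\gamma=\E\{\psi(\vG)H_\gamma(\vG)\}$. Then $\sum_{\gamma\ne0}c_\gamma^2=\Var\psi(\vG)\le1/4$. The generating function of the Hermite polynomials converges in $L^2$ and gives
\[
\pi_\psi(\vmu)=\E\bigl\{\psi(\vG)e^{\vmu\T\vG-\norm{\vmu}^2/2}\bigr\}
=\sum_\gamma\frac{c_\gamma\vmu^\gamma}{\sqrt{\gamma!}} .
\]
The entries of $\mA_d$ are thus $2c_\gamma(\gamma!/d!)^{1/2}$, and $\norm{\mA_d}^2=4\sum_{|\gamma|=d}c_\gamma^2\le1$. Moreover,
\[
2\{\pi_\psi(\vmu)-\pi_\psi(\bm0)\}=\sum_{d\ge1}\frac{\mA_d[\vmu^d]}{\sqrt{d!}} .
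\]
If the left side is at least one, the $d$th term is at least $2^{-d}$ for some $d$. For this $d$,
\[
2^{-d}\le\frac{\norm{\vmu}^d}{\sqrt{d!}}\le\Bigl(\frac{e\norm{\vmu}^2}d\Bigr)^{d/2},
\]
so $d\le4e\norm{\vmu}^2$.
\end{proof}

\subsection{Level, power and minimax optimality}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) In \eqref{eq:What}, the weights are even functions of the centered observations and the spatial signs are odd. Hence $\widehat\vW_{kb}-\mV^{-1/2}\vtheta_k$ has a symmetric law. Under $H_0$, the $B$ differences $\widehat\vW_{1b}-\widehat\vW_{2b}$ are therefore independent and symmetric.

Multiplying these differences by the entries of a row $\bm\eta^{(l)}$ preserves their joint law. By the group property, it permutes $T_0,\ldots,T_{B-1}$ and exchanges $T_0$ with $T_l$. The $B$ disjoint events $\{T_l>\max_{l'\ne l}T_{l'}\}$ thus have equal probabilities, and each is at most $1/B\le\beta$.

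(ii) Put $\vmu=\mV^{-1/2}\vdelta$. The transformed populations are elliptical, with PDQ scatter matrices $\mGam_k=\mV^{-1/2}\mSig_{k,\alpha}\mV^{-1/2}$, and
\[
\mGam_1/n_1+\mGam_2/n_2\preceq\sigma^2\mI_p.
\]
Apply Theorem~\ref{thm:circ} independently to each of the $2B$ blocks, obtaining $a_{kb}$, $\vG_{kb}$, $\vG_{kb}'$ and $\vh_{kb}$. Every row other than $\bm\eta^{(0)}$ sums to zero. Therefore
\[
T_0=T(\vmu+\vW_0+\vh_0),\qquad T_l=T(\vW_l+\vh_l)\quad(l\ge1),
\]
where $\norm{\vh_l}\le B^{-1}\sum_{k,b}a_{kb}\norm{\vh_{kb}}$ for all $l$. Given the radii, each $\vW_l$ is distributed as $\mGam^{1/2}(\vG+\ii\vG')$, with
\[
\mGam=B^{-2}\sum_{k,b}a_{kb}^2\mGam_k .
\]

Let $\mathcal R$ be the event that $a_{kb}\le8\alpha^{-3}m_k^{-1/2}$ for all $k,b$. It depends only on the radii, and $\Prb(\mathcal R^c)\le\beta/3$ when $n_0\ge C_{\alpha,\beta}$. Let $\mathcal H$ be the event that $\norm{\vh_{kb}}\le K\norm{\mGam_k}\op^{1/2}$ for all $k,b$. Markov's inequality gives $\Prb(\mathcal H^c)\le2BCK^{-1/2}$, which is at most $\beta/3$ for a suitable $K=K(\beta)$.

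Set $\kappa=28\alpha^{-3}\sigma$. Since $m_k\ge n_k/(12B)$,
\[
\mGam\preceq\kappa^2\mI_p\ \text{ on }\mathcal R,\qquad
\max_l\norm{\vh_l}\le2\sqrt B\,K\kappa\ \text{ on }\mathcal R\cap\mathcal H .
\]
Take $t=(6B/\beta)^{1/2}$, and apply Proposition~\ref{prop:T} conditionally on radii in $\mathcal R$. Except with conditional probability $2B/t^2=\beta/3$,
\[
\max_{l\ge1}T(\vW_l)\le t\kappa,\qquad T(\vmu+\vW_0)\ge\tfrac12\eff(\vmu)-t\kappa .
\]
By the Lipschitz property, with probability at least $1-\beta$,
\[
T_0-\max_{l\ge1}T_l\ge\tfrac12\eff(\vmu)-(2t+4\sqrt B\,K)\kappa .
\]
The right side is positive when $\eff(\vmu)\ge C_{\alpha,\beta}\sigma$.

(iii) Choose $t_0\le2\rG(\Theta,\mV)$ and $\psi$ for which the condition in \eqref{eq:rG} holds, and take the tensors of Proposition~\ref{prop:hermite}. Then $\eff\ge1/2$ on $t_0\mV^{-1/2}\Theta$. By homogeneity, for $\vdelta\in t\Theta$,
\[
\eff(\mV^{-1/2}\vdelta)\ge\frac t{2t_0}\ge\frac t{4\rG(\Theta,\mV)} .
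\]
Now apply (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The upper bound is Theorem~\ref{thm:main} with $\sigma\le1$.

For the lower bound, take the populations $N(\vdelta/2,n_1\mV/2)$ and $N(-\vdelta/2,n_2\mV/2)$. For $\alpha\le1/2$, the PDQ scatter of a normal law is smaller than its covariance, so $\mOm_\alpha\preceq\mV$. In this submodel, $\bar\vX_1-\bar\vX_2\sim N(\vdelta,\mV)$ is sufficient for $\vdelta$. Suppose that a test has both errors at most $\beta\le1/4$ against $t\Theta$. Its conditional expectation given $\mV^{-1/2}(\bar\vX_1-\bar\vX_2)$ is then a Gaussian test that satisfies the condition in \eqref{eq:rG}. Hence $t\ge\rG(\Theta,\mV)$.
\end{proof}

\subsection{Data-driven working matrices}

The pilot is independent of the remaining observations, and at least $n_k/2$ observations remain in sample $k$. Theorem~\ref{thm:main} can thus be applied conditionally on the pilot, and this gives the level in Theorems~\ref{thm:sparse} and \ref{thm:oracle}(i). For the power we apply it with $\alpha=1/8$.

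Let $M_k=\lfloor n_k/4\rfloor$. Hoeffding's inequality, applied to the empirical distribution function at the population quantiles of orders $1/8$ and $1/2$, gives
\begin{equation}\label{eq:pilot}
\Prb\bigl\{(\mSig_{k,1/8})_{jj}\le\hat q_{kj}^2\le(\mSig_{k,1/2})_{jj}\bigr\}\ge1-2e^{-M_k/32}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
When $n_0\ge C_\beta\log p$, the events in \eqref{eq:pilot} hold for all $k,j$ with probability at least $1-\beta$. On this event,
\[
\mOm_{1/8}\preceq\lambda\diag(\mOm_{1/8})\preceq\lambda\widehat\mV,\qquad
\widehat\mV\preceq\diag(\mOm_{1/2}).
\]
The first relation gives $\sigma^2\le2\lambda$ for the remaining observations. The second gives $\norm{\widehat\mV^{-1/2}\vdelta}_d\ge\norm{\vmu}_d$. For even $d\le d_*$, the bound $d!\le d^d$ yields
\[
\eff(\widehat\mV^{-1/2}\vdelta)\ge\frac{\norm{\vmu}_d}{\sqrt d\,p^{1/(2d)}} .
\]
The first power statement now follows from Theorem~\ref{thm:main}(ii).

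If $\vmu$ has $s$ nonzero coordinates, then $\norm{\vmu}_d\ge s^{1/d-1/2}\norm{\vmu}$. The square of the last lower bound is then at least
\[
\frac{\norm{\vmu}^2}{sd}\Bigl(\frac{s^2}p\Bigr)^{1/d}.
\]
For $s\ge\sqrt p$, take $d=2$ to obtain $\norm{\vmu}^2/(2\sqrt p)$. For $s<\sqrt p$, put $\ell=\log(ep/s^2)$ and let $d$ be the smallest even integer with $d\ge\ell$. Then $d\le\min(3\ell,d_*)$, and we obtain at least $\norm{\vmu}^2/(3es\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}(i)]
We use the following consequence of Theorem~1.1 of \citet{lau2025}. Given $M\ge Cp$ independent centered elliptical vectors with shape $\mS$, with probability at least $1-e^{-cM}$ the estimator $\widehat\mS$ of \citet{tyler1987} exists and satisfies $\mS/2\preceq a\widehat\mS\preceq2\mS$ for some scalar $a>0$.

The pilot differences in sample $k$ are centered elliptical vectors with shape $\mS_k$. Let $\widehat\mS_k$ be their Tyler estimator, and put
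\[
\widehat\mSig_k=\hat q_{k1}^2\,\widehat\mS_k/(\widehat\mS_k)_{11}.
\]
By the cited result and \eqref{eq:pilot} with $j=1$, with probability at least $1-\beta$,
\[
\mSig_{k,1/8}/4\preceq\widehat\mSig_k\preceq4\mSig_{k,1/2},\qquad k=1,2.
\]

Fix an enumeration of the rational positive definite matrices. Let $\widehat\mV$ be the first of them that is within a factor of two of $\widehat\mSig_1/n_1+\widehat\mSig_2/n_2$ in the Loewner order. This rounding makes the choice of tensors measurable. Run Algorithm~\ref{alg} on the remaining observations, with the tensors that Theorem~\ref{thm:main}(iii) assigns to $(\Theta,\widehat\mV)$. On the event above,
\[
\mOm_{1/8}/8\preceq\widehat\mV\preceq8\mOm_{1/2}.
\]
Hence $\sigma^2\le16$ and $\rG(\Theta,\widehat\mV)\le\sqrt8\,\rG(\Theta,\mOm_{1/2})$. The conclusion follows from Theorem~\ref{thm:main}(iii).
\end{proof}

\subsection{Testing under a covariance bound}

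\begin{proof}[Proof of Theorem \ref{thm:cov}(i)]
Take $t_0\le2\rG(\Theta,\mV)$ and $\psi$ as in \eqref{eq:rG}. Form a list consisting of the tensors $\mA_d$ of Proposition~\ref{prop:hermite} with $d\le4e\sqrt p$, together with the order-two tensor $\mI_p/\sqrt p$. For every $\vmu_0\in t_0\mV^{-1/2}\Theta$, some tensor $\mA$ in the list, of order $d$, satisfies
\begin{equation}\label{eq:list}
|\mA[\vmu_0^d]|\ge2^{-d}\sqrt{d!}.
\end{equation}
Indeed, use \eqref{eq:deg} if $\norm{\vmu_0}^2\le\sqrt p$, and use $\mI_p/\sqrt p$ otherwise.

Let $L=\lceil8\log(1/\beta)\rceil$, and assume $4eL\sqrt p\le n_0$. For a listed tensor $\mA$ of order $d$, put $M=Ld\le n_0$. Form $M$ disjoint blocks of size $\lfloor n_k/M\rfloor\ge n_k/(2M)$ in sample $k$. Let $\vY_j$ be $\mV^{-1/2}$ times the difference of the $j$th block means, plus an independent $N(\bm0,2M\mI_p)$ vector. The $\vY_j$ are independent, with mean $\vmu=\mV^{-1/2}\vdelta$ and covariance at most $4M\mI_p$. With $K=4eL/\sqrt\beta$, reject $H_0$ if, for some tensor in the list,
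\begin{equation}\label{eq:multi}
\max_{j_1<\cdots<j_d}|\mA[\vY_{j_1},\ldots,\vY_{j_d}]|>K^d\sqrt{d!}.
\end{equation}

Under $H_0$, independence shows that each term in the maximum has second moment at most $(4M)^d$. There are at most $(eL)^d$ terms, so \eqref{eq:multi} has probability at most
\[
\frac{(eL)^d(4Ld)^d}{K^{2d}\,d!}\le\Bigl(\frac{4e^2L^2}{K^2}\Bigr)^d=(\beta/4)^d .
\]
Each order occurs at most twice in the list. The size is therefore at most $2\sum_{d\ge1}(\beta/4)^d\le\beta$.

For the power, we first show that for every fixed $\vv\in\R^p$,
\begin{equation}\label{eq:half}
\Prb\{|\vv\T\vY_j|\ge|\vv\T\vmu|/8\}\ge1/2 .
\end{equation}
Assume $\vv\ne\bm0$ and put $b=\sqrt{2M}\norm{\vv}$, so that $\Var(\vv\T\vY_j)\le2b^2$. If $|\vv\T\vmu|\ge4b$, Chebyshev's inequality gives $|\vv\T\vY_j|\ge|\vv\T\vmu|/2$ with probability at least $1/2$. If $|\vv\T\vmu|<4b$, the added Gaussian term gives $\Prb(|\vv\T\vY_j|\le b/2)\le(2\pi)^{-1/2}<1/2$. This proves \eqref{eq:half}.

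Now let $\vmu=(t/t_0)\vmu_0$, and take $\mA$ as in \eqref{eq:list}. Examine $\vY_1,\vY_2,\ldots$ in order. When $l<d$ indices $j_1,\ldots,j_l$ have been accepted, put
\[
\vv=\mA[\vY_{j_1},\ldots,\vY_{j_l},\vmu^{d-l-1}]\in\R^p,
\]
and accept the next index $j$ for which $|\vv\T\vY_j|\ge|\vv\T\vmu|/8$. By \eqref{eq:half}, each examined index is accepted with conditional probability at least $1/2$ given the past. Since $d\le M/4$, Hoeffding's inequality shows that $d$ indices are accepted except with probability
\[
\Prb\{{\rm Bin}(M,1/2)<d\}\le e^{-M/8}\le\beta.
\]
Each acceptance replaces one copy of $\vmu$ by an observation and loses at most a factor of $8$. Hence
\[
|\mA[\vY_{j_1},\ldots,\vY_{j_d}]|\ge8^{-d}|\mA[\vmu^d]|\ge\Bigl(\frac t{16t_0}\Bigr)^d\sqrt{d!}.
\]
The test therefore rejects when $t>16Kt_0$.
\end{proof}

\section{Comments on the working matrix and on ellipticity}\label{app:neg}

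\subsection{The working matrix cannot be removed when $p>N$}

\begin{proof}[Proof of Theorem \ref{thm:oracle}(ii)]
Let $\vv$ be uniform on the unit sphere. Given $\vv$, let the two populations be normal with centers $\varepsilon\ve_1$ and $\bm0$ and common covariance
\[
\mC_{\vv,\eta}=\mI_p-\vv\vv\T+\eta\mI_p .
\]
Let $P_{\varepsilon,\eta}$ be the law of the $p\times N$ data matrix $\mX$, averaged over $\vv$.

The law $P_{0,0}$ is invariant under left multiplication by orthogonal matrices, and a law with this invariance is determined by the law of $\mX\T\mX$. Under $P_{0,0}$, $\mX\T\mX$ is Wishart with $p-1\ge N$ degrees of freedom. This is absolutely continuous with respect to the Wishart law with $p$ degrees of freedom. Hence $P_{0,0}$ is absolutely continuous with respect to the standard Gaussian law on $\R^{p\times N}$, and so has a Lebesgue density.

Translation is continuous in $L^1$. We may thus fix $\varepsilon>0$ such that $P_{\varepsilon,0}$ and $P_{0,0}$ are within total variation distance $1/8$. The same bound holds for $P_{\varepsilon,\eta}$ and $P_{0,\eta}$ for every $\eta>0$, since these laws arise by adding independent noise. Any test of level $\beta\le1/4$ therefore has power at most $3/8$ at $\vdelta=\varepsilon\ve_1$, on average over $\vv$.

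On the other hand, $\mOm_{1/2}\preceq2\mC_{\vv,\eta}$ and $\ve_1\T\mC_{\vv,\eta}^{-1}\ve_1\ge v_1^2/\eta$. The Neyman--Pearson test gives
\[
\rG(\{\ve_1\},\mOm_{1/2})\le2(\ve_1\T\mOm_{1/2}^{-1}\ve_1)^{-1/2}\le3\sqrt\eta/|v_1| .
\]
For any fixed $K$, the probability over $\vv$ that $\varepsilon\ge K\rG(\{\ve_1\},\mOm_{1/2})$ tends to one as $\eta\to0$. A test with the stated power would have average power at least $1-2\beta-o(1)\ge1/2-o(1)$, which is a contradiction.
\end{proof}

\subsection{A covariance bound does not suffice when $\log p\gg n_1$}

\begin{proof}[Proof of Theorem \ref{thm:cov}(ii)]
The Gaussian test that rejects when the largest coordinate exceeds $\{2\log(4p)\}^{1/2}$ shows that
\[
\rG(\Theta,\mV)\le\{8\log(4p)/n_1\}^{1/2}.
\]
Let $t$ be $K$ times this upper bound. Eventually $t\ge1$.

Let the second sample be identically zero. Under the null, let the entries of the first sample be independent, equal to each of $t$ and $-t$ with probability $1/(2t^2)$, and equal to zero otherwise. Under the $j$th alternative, replace coordinate $j$ of the first sample by the constant $t$. All these laws satisfy \eqref{eq:cov}, and $\vdelta=t\ve_j$ under the $j$th alternative.

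The likelihood ratio of the uniform mixture of the alternatives is
\[
\frac1p\sum_{j=1}^p(2t^2)^{n_1}\,\mathbf1\{X_{1ij}=t\text{ for all }i\}.
\]
Under the null it has mean one and variance at most $(2t^2)^{n_1}/p$. With $\ell=(\log p)/n_1\to\infty$, the logarithm of this bound is at most $n_1\{\log(CK^2\ell)-\ell\}$, which tends to $-\infty$. The total variation distance between the null and the mixture therefore tends to zero.
\end{proof}

\end{document}
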